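\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sH}{\mathsf{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\newcommand{\av}[1]{\big\langle #1\big\rangle_T}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\fine}{~~$\diamond$\medskip}
\newcommand{\step}[1]{\smallskip\noindent{\bf Step~#1.}}

\begin{document}

\title{Linear-Quadratic $N$-person Games with Ergodic Cost:\\
a Liouville Theorem and Spectral Criteria for Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
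\maketitle

\begin{abstract}
We study $N$-person games with independent linear dynamics and long-time-average quadratic costs, in which each player observes only their own noise. The dynamics are controllable and the noise acts exactly in the controlled directions, so it may be degenerate. Control costs are positive definite and state costs have arbitrary sign. We prove that every solution of the associated Hamilton--Jacobi--Bellman and Kolmogorov--Fokker--Planck system, with $C^2$ value functions of arbitrary growth and measures with finite second moments, is quadratic-Gaussian. We give necessary and sufficient conditions for existence and for uniqueness. This extends and corrects a theorem of Bardi and Priuli: their Sylvester condition, which fails for almost all data in dimension $d\ge2$, is not necessary. We then determine the costs of all Nash equilibria whose average costs converge. Such an equilibrium exists if and only if the PDE system is solvable. It is then unique, up to differences vanishing in time-averaged mean square, if and only if an explicit matrix has no eigenvalue on the imaginary axis. For nearly identical players with a uniquely solvable limit problem we obtain a rate of convergence as $N\to\infty$.
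\end{abstract}

\section{Introduction}

Let the states of $N$ players evolve according to
\begin{equation}\label{sde}
dX^i_t=(A^iX^i_t-G^i\alpha^i_t)\,dt+\sigma^i dW^i_t,\qquad X^i_0=x^i\in\R^d,\qquad i=1,\dots,N .
\end{equation}
Here $A^i,\sigma^i$ are $d\times d$ matrices, $G^i$ is a $d\times k$ matrix, and the Brownian motions $W^i$ are independent. Player $i$ chooses a control $\alpha^i$ adapted to $W^i$ in order to minimize $J^i:=\liminf_{T\to\infty}J^i_T$, where
\begin{equation}\label{cost}
\begin{gathered}
J^i_T(\alpha):=\frac1T\,\E\int_0^T\Big(\tfrac12(\alpha^i_t)^TR^i\alpha^i_t+F^i(X_t)\Big)dt,\\
F^i(X):=(X-\overline X_i)^TQ^i(X-\overline X_i).
\end{gathered}
\end{equation}
The matrix $R^i$ is positive definite, $Q^i$ is symmetric with $d\times d$ blocks $Q^i_{jl}$, and $\overline X_i=(\overline X_i^1,\dots,\overline X_i^N)\in\R^{Nd}$. We assume throughout that $(A^i,G^i)$ is controllable and that $\sigma^i$ and $G^i$ have the same range.

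We address two questions:

\noindent 1. What are all the solutions of the system of Hamilton--Jacobi--Bellman (HJB) and Kolmogorov--Fokker--Planck (KFP) equations that is attached to the game, following Lasry and Lions \cite{LL}?

\noindent 2. When does the game itself have a Nash equilibrium, when is it unique, and which costs occur at equilibrium?

Bardi and Priuli \cite{BP} treated the case $G^i=I_d$, $\det\sigma^i\neq0$, $Q^i_{ii}>0$, after Bardi \cite{B} had done so for $d=1$. Their main result \cite[Theorem~1]{BP} concerns solutions with quadratic value functions and Gaussian measures. It asserts that these exist if and only if a linear system for the means is solvable and, for each player, the solution of a Riccati equation also satisfies a Sylvester equation. It also characterizes uniqueness within this class and derives an affine Nash equilibrium.

Our answer to the first question is Theorem~\ref{thm1}. Every solution with $C^2$ value functions and finite second moments is quadratic-Gaussian. No growth condition on the value functions, no monotonicity and no sign condition on $Q^i$ is needed. Solutions exist if and only if the Hamiltonian matrix of each player has no imaginary eigenvalue and the linear system for the means is solvable.

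In the setting of \cite{BP} the first of these conditions is automatic. Thus the Sylvester equation can be dropped, and the claim that it is necessary is incorrect; Section~\ref{ex1} has a counterexample. That equation expresses the reversibility of the equilibrium dynamics, and for $d\geq2$ it holds only on a Lebesgue null set of data. In the same setting Theorem~\ref{thm1} gives existence and uniqueness on an open set of full measure.

Theorem~\ref{thm2} answers the second question for all equilibria along which the averages $J^i_T$ converge, stationary or not. They exist exactly when the PDE system is solvable, and we compute the set of their costs. Uniqueness is governed by one matrix $\cH$ of order $2Nd$. When solutions exist, the PDE system has only one if and only if $0$ is not an eigenvalue of $\cH$. The game has essentially one equilibrium if and only if $\cH$ has no eigenvalue on the whole imaginary axis. Theorem~\ref{thm3} applies these results to nearly identical players. When the limit system is uniquely solvable it gives a rate of convergence as $N\to\infty$, a question left open in \cite[Section~5]{BP}.

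The main step is a Liouville theorem for one pair of possibly degenerate HJB and KFP equations. A barrier bounds the value function from above. This one-sided bound is enough to show that the associated feedback has finite cost. We then project the feedback onto the affine maps and prove that it coincides with its projection. Logarithmic barriers of this kind come from \cite{LL89}. Describing linear feedbacks through their stationary covariances is a familiar idea in covariance control \cite{HS}.

Building an equilibrium from a stabilizing Riccati solution, which is the easy part of our results, is classical. See \cite{HCM,LZ} for large populations, \cite{W,MWY} for indefinite costs in control problems, and \cite{Eng} for matrices like $\cH$ in deterministic open-loop games. Cohen and Jian \cite{CJ} study turnpike properties of the game of \cite{BP}. They use the same Riccati equation as we do, but their algebraic system is equivalent to that of \cite{BP}, see \cite[Remark~2.5]{CJ}. The theorem of \cite{BP} is quoted in \cite{CHW} without the Sylvester equation, but with the same formula for the Hessian of the value function, which is symmetric only when that equation holds.

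The closest results to our Liouville theorem are those of Kaise and Sheu \cite{KS} and Ichihara \cite{I}. They prove that an elliptic Bellman equation with coercive Hamiltonian has essentially at most one solution with ergodic optimal diffusion. When $G^i=I_d$ and a stabilizing quadratic solution is known to exist, this is near to our statement. Our proof needs neither ellipticity, nor coercivity, nor a known solution. Hypoelliptic ergodic games on the torus are studied in \cite{DF}.

For ergodic games with other information structures, recent uniqueness and convergence results rely on displacement monotonicity \cite{CZ,R,TZ}. Tangpi and Zhang \cite{TZ} also show that, when average costs are allowed to oscillate, players can sustain equilibria by taking turns at playing optimally. This is why we require convergent costs. Time-periodic solutions of non-monotone mean field games are known, see e.g.\ \cite{CN}.

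Section~\ref{s2} collects definitions and matrix facts. Section~\ref{s3} treats the PDE system and Section~\ref{s4} the Nash equilibria. Section~\ref{s5} concerns the large population limit, and Section~\ref{s6} contains examples.

\section{Preliminaries}\label{s2}

\subsection{Riccati and Lyapunov equations}

We write $|a|_R^2:=a^TRa$. A square matrix is \emph{stable} if its eigenvalues have negative real part. It is \emph{hyperbolic} if it has no eigenvalue in $\ii\R$, zero included. Our standing assumption is the following.
\begin{description}
\item[(H)] For each $i$, $R^i$ is symmetric and positive definite, $Q^i$ is symmetric, $(A^i,G^i)$ is controllable, and $\mathrm{Im}\,\sigma^i=\mathrm{Im}\,G^i$.
\end{description}
The setting of \cite{BP} is the special case
\begin{description}
\item[(H$_0$)] (H) holds with $G^i=I_d$ and $Q^i_{ii}>0$ for each $i$.
\end{description}
Set $\nu^i:=\frac12\sigma^i(\sigma^i)^T$ and $S^i:=G^i(R^i)^{-1}(G^i)^T$. These matrices are positive semidefinite and have the same range, so $\nu^i\le cS^i$ for some $c>0$. When a single player is considered we omit the index $i$, write $Q$ for $Q^i_{ii}$, and put
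\[
\sH[Q]:=\begin{pmatrix}A&-S\\-2Q&-A^T\end{pmatrix}.
\]
The next statement is standard, see \cite[Chapter~13]{ZDG}.

\begin{prop}\label{are}
Let $(A,G)$ be controllable, $R>0$ and $Q$ symmetric. The equation
\begin{equation}\label{ric}
A^T\Lambda+\Lambda A-\Lambda S\Lambda+2Q=0
\end{equation}
has a symmetric solution with $M:=A-S\Lambda$ stable if and only if $\sH[Q]$ is hyperbolic. This \emph{stabilizing} solution is unique. If $Q>0$, it exists and is positive definite.
\end{prop}

If $\Lambda$ is a symmetric solution of \eqref{ric}, $\mu,p\in\R^d$ and $\rho:=p-\Lambda\mu$, then
\begin{equation}\label{chg}
A\mu-Sp=M\mu-S\rho,\qquad -A^Tp-2Q\mu=\Lambda(A\mu-Sp)-M^T\rho .
\end{equation}

\begin{lem}\label{lyap}
Assume {\rm(H)} and let $M=A-GK$ for a $k\times d$ matrix $K$. If
\begin{equation}\label{lya}
MV+VM^T+2\nu=0
\end{equation}
has a symmetric solution $V\ge0$, then $M$ is stable. If $M$ is stable, then \eqref{lya} has a unique solution, and it is positive definite.
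\end{lem}

\pf Let $z^*M=sz^*$ with $z\ne0$. Then $(\mathrm{Re}\,s)\,z^*Vz=-z^*\nu z$. If $z^*\nu z=0$, then $z^*G=0$ and $z^*A=sz^*$, which contradicts controllability. Hence $\mathrm{Re}\,s<0$. For stable $M$ the unique solution is $2\int_0^\infty e^{tM}\nu e^{tM^T}dt$. It is positive definite because $(M,G)$, and therefore $(M,\sigma)$, is controllable.\fine

\subsection{Admissible strategies and Nash equilibria}

We call a process $Z$ \emph{tempered} if, as $T\to\infty$,
\[
\int_0^T\E|Z_t|^2dt=O(T)\qquad\text{and}\qquad\int_{T-1}^T\E|Z_t|^2dt=o(T).
\]
We call it \emph{negligible} if $\int_0^T\E|Z_t|^2dt=o(T)$. The same words apply to deterministic functions. The initial positions are arbitrary and fixed.

\begin{defn}\label{nash}
A strategy $\alpha^i$ is \emph{admissible} if it is progressively measurable for the filtration of $W^i$, $\E\int_0^T|\alpha^i_t|^2dt<\infty$ for all $T$, and $X^i$ is tempered. An admissible profile $\alpha$ is a \emph{Nash equilibrium} if, for each $i$, $J^i_T(\alpha)$ has a finite limit and
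\[
J^i(\alpha)\le J^i(\beta,\alpha^{-i})\qquad\text{for every admissible strategy $\beta$ of player $i$}.
\]
Two profiles are \emph{equivalent} if the differences of their states and of their controls are negligible.
\end{defn}

In \cite{BP} strategies are required to be \emph{ergodic}: the time averages of the first and second moments of $X^i$ must converge. Such strategies are admissible in our sense, so our equilibria resist all the deviations allowed there. Equilibria in the sense of \cite{BP}, whose costs need not converge, are considered in Proposition~\ref{literal}.

To handle boundary terms we use the averages
\[
\av{h}:=\frac1T\int_0^T\min\{1,T-t\}\,h(t)\,dt,\qquad
\widetilde J^i_T:=\av{\E\big[\tfrac12|\alpha^i|_{R^i}^2+F^i(X)\big]} .
\]

\begin{lem}\label{avg}
(i) If $\varphi$ is locally absolutely continuous and $|\varphi(t)|\le C(1+\E|Z_t|^2)$ with $Z$ tempered, then $\av{\dot\varphi}\to0$.

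(ii) For an admissible profile, $J^i_T$ and $\widetilde J^i_T$ have the same lower limit and the same upper limit.

(iii) Let $|U_t|\le C\int_0^\infty e^{-\delta|t-s|}|Z_s|\,ds$ with $\delta>0$. If $Z$ is tempered, or negligible, then so is $U$.
\end{lem}

\pf Part (i) follows from $T\av{\dot\varphi}=\int_{T-1}^T\varphi\,dt-\varphi(0)$. The control cost is nonnegative and $\int_{T-1}^T\E|F^i(X_t)|dt=o(T)$. Hence
$\frac{T-1}TJ^i_{T-1}-o(1)\le\widetilde J^i_T\le J^i_T+o(1)$, which gives (ii). For (iii), the Cauchy--Schwarz inequality gives $\E|U_t|^2\le C'\int_0^\infty e^{-\delta|t-s|}\E|Z_s|^2ds$. For tempered $Z$ this implies $\E|U_t|^2=o(t)$ and
$\int_0^T\E|U_t|^2dt\le C''\int_0^T\E|Z_t|^2dt+o(T)$.\fine

\subsection{The HJB and KFP equations}

The system associated with the game is, for $i=1,\dots,N$,
\begin{equation}\label{sys}
\left\{\begin{array}{l}
-\tr(\nu^iD^2v^i)+\frac12|\nabla v^i|_{S^i}^2-\nabla v^i\cdot A^ix+\lambda^i=f^i(x),\\[4pt]
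-\tr(\nu^iD^2m^i)-\Div\big(m^i(S^i\nabla v^i-A^ix)\big)=0
\end{array}\right.\qquad\text{in }\R^d,
\end{equation}
where
\[
f^i(x):=\int F^i(y^1,\dots,y^{i-1},x,y^{i+1},\dots,y^N)\prod_{j\ne i}dm^j(y^j).
\]
A \emph{solution} consists of functions $v^i\in C^2(\R^d)$, numbers $\lambda^i$, and probability measures $m^i$ with finite second moments that solve the second equation in the sense of distributions. No density is assumed. Functions $v^i$ that differ by a constant are identified.

For a continuous feedback $a:\R^d\to\R^k$ of one player, let
\[
\cL_a\varphi:=\tr(\nu D^2\varphi)+(Ax-Ga(x))\cdot\nabla\varphi .
\]
The KFP equation says that $\int\cL_a\varphi\,dm=0$ for $a=R^{-1}G^T\nabla v$ and all $\varphi\in C_c^\infty$. By mollification the same holds for $\varphi\in C^2_c$.

\section{The $N$-person game}\label{s3}

Let $\mathcal A$, $\mathcal S$, $\mathcal R$ be block diagonal with blocks $A^i$, $S^i$, $R^i$. Let $\mathcal Q:=(Q^i_{ij})_{i,j=1}^N$, which need not be symmetric, and let $q\in\R^{Nd}$ have components $q^i:=\sum_jQ^i_{ij}\overline X_i^j$. Define
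\[
\cH:=\begin{pmatrix}\mathcal A&-\mathcal S\\-2\mathcal Q&-\mathcal A^T\end{pmatrix},\qquad
b:=\begin{pmatrix}0\\2q\end{pmatrix},\qquad
\Xi:=\{\xi=(\mu,p)\in\R^{2Nd}:\cH\xi+b=0\}.
\]
The conditions for existence and uniqueness are:
\begin{description}
\item[(E$_1$)] For each $i$, the matrix $\sH[Q^i_{ii}]$ formed with $A^i$ and $S^i$ is hyperbolic.
\item[(E$_2$)] The set $\Xi$ is not empty.
\item[(U)] The matrix $\cH$ is invertible.
\end{description}
Under (E$_1$), let $\Lambda^i$ be the stabilizing solution of \eqref{ric} for player $i$, let $M^i:=A^i-S^i\Lambda^i$, and let $V^i>0$ be the corresponding solution of \eqref{lya}. For $\xi=(\mu,p)\in\R^{2Nd}$ put
\begin{equation}\label{lam}
\lambda^i(\xi):=\tr(\nu^i\Lambda^i)+\sum_{j\ne i}\tr(Q^i_{jj}V^j)+F^i(\mu)+\tfrac12|p^i|_{S^i}^2 .
\end{equation}

\begin{thm}\label{thm1}
Assume {\rm(H)}. System \eqref{sys} has a solution if and only if {\rm(E$_1$)} and {\rm(E$_2$)} hold. In that case its solutions are exactly
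\begin{equation}\label{sol}
v^i(x)=\tfrac12(x-\mu^i)^T\Lambda^i(x-\mu^i)+p^i\cdot x,\qquad
m^i=\mathcal N(\mu^i,V^i),\qquad\lambda^i=\lambda^i(\xi),
\end{equation}
with $\xi=(\mu,p)\in\Xi$, and the solution is unique if and only if {\rm(U)} holds.
\end{thm}

The proof rests on the following Liouville theorem for one player.

\begin{prop}\label{liou}
Let $A,G,\sigma,R$ be as in {\rm(H)} and let $f$ be any polynomial of degree at most two. Suppose that $v\in C^2(\R^d)$ and $\lambda\in\R$ satisfy
\begin{equation}\label{hjb}
-\tr(\nu D^2v)+\tfrac12|\nabla v|_S^2-\nabla v\cdot Ax+\lambda=f\qquad\text{in }\R^d,
\end{equation}
and put $a:=R^{-1}G^T\nabla v$. Let $m$ be a probability measure with finite second moments such that $\int\cL_a\varphi\,dm=0$ for all $\varphi\in C^2_c$.

Then $v$ is a polynomial of degree at most two and $M:=A-SD^2v$ is stable. Moreover $m=\mathcal N(\mu,V)$, where $A\mu=S\nabla v(\mu)$ and $V$ solves \eqref{lya}.
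\end{prop}

\pf Steps 1 and 2 show that the cost of $a$ under $m$ is at most $\lambda$. Steps 3 and 4 deduce that $a$ is affine, and Step~5 identifies $v$ and $m$. Completing the square in \eqref{hjb} gives, for every continuous feedback $\ell$,
\begin{equation}\label{sq}
\cL_\ell v=\lambda-f-\tfrac12|\ell|_R^2+\tfrac12|\ell-a|_R^2 .
\end{equation}

\step1 We prove that
\begin{equation}\label{up}
v(x)\le C(1+|x|^2).
\end{equation}
By Proposition~\ref{are} there is $\Pi>0$ with $A^T\Pi+\Pi A-\Pi S\Pi+I_d=0$. Choose $\kappa\ge1$ such that $f-\lambda\le\frac\kappa2(1+|x|^2)$. For $n\ge4c$ define, on the ellipsoid $|x|_\Pi^2<n$,
\[
\theta(x):=\big(1-|x|_\Pi^2/n\big)^{-1}\ge1,\qquad\psi_n:=\kappa n\log\theta\ge0 .
\]
Then $\nabla\psi_n=2\kappa\theta\,\Pi x$ and $D^2\psi_n=2\kappa\theta\,\Pi+\frac{4\kappa}n\theta^2\,\Pi xx^T\Pi$. Since $\psi_n\to\infty$ at the boundary, $v-\psi_n$ has a maximum point $x$ inside the ellipsoid. At that point $\nabla v=\nabla\psi_n$ and $D^2v\le D^2\psi_n$. Using \eqref{hjb} and $\nu\le cS$ we get
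\begin{align*}
\tfrac\kappa2(1+|x|^2)
&\ge-2\kappa\theta\tr(\nu\Pi)-\tfrac{4\kappa}n\theta^2|\Pi x|_\nu^2+2\kappa^2\theta^2|\Pi x|_S^2-2\kappa\theta\,x^T\Pi Ax\\
&\ge\kappa\theta\big(|\Pi x|_S^2-2x^T\Pi Ax-2\tr(\nu\Pi)\big)
=\kappa\theta\big(|x|^2-2\tr(\nu\Pi)\big).
\end{align*}
This forces $|x|^2\le r^2:=1+4\tr(\nu\Pi)$. Hence $v-\psi_n\le\max_{|y|\le r}v(y)$ on the ellipsoid. Since $\psi_n\to\kappa|x|_\Pi^2$ pointwise, \eqref{up} follows.

\step2 We prove that
\begin{equation}\label{en}
\int\big(\tfrac12|a|_R^2+f\big)\,dm\le\lambda .
\end{equation}
No lower bound on $v$ is available, so we truncate it from below. For small $\ve>0$ let $\phi(s):=\ve^{-1}\log(1+\ve^{-1}e^{\ve s})$. Then $\phi'(s)=e^{\ve s}/(\ve+e^{\ve s})$ and
\begin{equation}\label{phi}
0<\phi'<1,\qquad0<\phi''\le\ve\phi',\qquad\phi(s)^2\le\frac{\phi(s)^2}{\phi'(s)}\le C_\ve(1+s_+)^2 .
\end{equation}
The last bound is clear for $s\ge0$. For $s\le0$ it follows from $\phi\le\ve^{-2}e^{\ve s}$ and $\phi'\ge e^{\ve s}/(1+\ve)$.

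Let $\eta_n(x):=\eta(x/n)$, where $\eta$ is smooth, $0\le\eta\le1$, $\eta=1$ for $|x|\le1$ and $\eta=0$ for $|x|\ge2$. We use $\eta_n^2\phi(v)$ as a test function. Writing $\phi,\phi',\phi''$ for their values at $v$, we have $\cL_a(\eta_n^2\phi)=I_1+I_2+I_3$ with
\begin{gather*}
I_1=\eta_n^2\big(\phi'\cL_av+\phi''|\nabla v|_\nu^2\big),\qquad
I_2=\phi\,\big(\tr(\nu D^2\eta_n^2)+Ax\cdot\nabla\eta_n^2\big),\\
I_3=2\eta_n\nabla\eta_n\cdot\big(2\phi'\nu\nabla v-\phi\,Ga\big).
\end{gather*}
Since $|\nabla v|_\nu^2\le c|\nabla v|_S^2=c|a|_R^2$, formula \eqref{sq} with $\ell=a$ gives
\[
I_1\le\eta_n^2\phi'\big(\lambda-f-(\tfrac12-c\ve)|a|_R^2\big).
\]
The terms $I_2$ and $I_3$ vanish unless $n\le|x|\le2n$. On that set \eqref{up} and \eqref{phi} give $|I_2|\le C_\ve n^2$ and
\begin{align*}
|I_3|\le\frac Cn\,\eta_n|a|_R(\phi+\phi')
&\le\ve\eta_n^2\phi'|a|_R^2+\frac{C_\ve}{n^2}\Big(\frac{\phi^2}{\phi'}+\phi'\Big)\\
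&\le\ve\eta_n^2\phi'|a|_R^2+C_\ve n^2 ,
\end{align*}
with constants independent of $n$. Integrating against $m$ yields
\[
\big(\tfrac12-(c+1)\ve\big)\int\eta_n^2\phi'|a|_R^2\,dm\le\int\eta_n^2\phi'(\lambda-f)\,dm+C_\ve\int_{|x|\ge n}|x|^2dm .
\]
Let first $n\to\infty$, and then $\ve\to0$, so that $\phi'\to1$ pointwise. Fatou's lemma on the left and dominated convergence on the right give \eqref{en}.

\step3 By \eqref{en}, $a\in L^2(m)$. If $\varphi\in C^2$ has bounded second derivatives, then $|\cL_a(\eta_n\varphi)|\le C(1+|x|^2+|a|^2)$ uniformly in $n$. Therefore $\int\cL_a\varphi\,dm=0$ for all such $\varphi$.

Let $\mu$ and $V$ be the mean and covariance of $m$. Let $\ell(x)=\bar a+K(x-\mu)$ be an orthogonal projection of $a$ onto the affine maps in $L^2(m)$, taken componentwise. Testing with linear functions gives $A\mu=G\bar a$. Hence
\[
Ax-G\ell(x)=M(x-\mu),\qquad M:=A-GK .
\]
Next we test with the entries of $(x-\mu)(x-\mu)^T$. Each component of $a-\ell$ is orthogonal to the affine functions, so we obtain $MV+VM^T+2\nu=0$. By Lemma~\ref{lyap}, $M$ is stable and $V>0$.

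The Gaussian $\gamma:=\mathcal N(\mu,V)$ has the same moments as $m$ up to order two, and $\int|\ell|_R^2\,dm\le\int|a|_R^2\,dm$ by orthogonality. Thus \eqref{en} gives
\begin{equation}\label{en2}
\int\big(\tfrac12|\ell|_R^2+f\big)\,d\gamma=\int\big(\tfrac12|\ell|_R^2+f\big)\,dm\le\lambda .
\end{equation}

\step4 Let $dY_t=M(Y_t-\mu)dt+\sigma dW_t$ with $Y_0=\mu$. This Gaussian process has generator $\cL_\ell$, and its law converges to $\gamma$ together with its second moments. Let $\tau_n$ be its exit time from the ball of radius $n$. It\^o's formula, \eqref{sq} and \eqref{up} give
\[
\E\int_0^{T\wedge\tau_n}\!\!\big(\lambda-f-\tfrac12|\ell|_R^2+\tfrac12|\ell-a|_R^2\big)(Y_t)\,dt
=\E v(Y_{T\wedge\tau_n})-v(\mu)\le C\big(1+\E|Y_{T\wedge\tau_n}|^2\big).
\]
We let $n\to\infty$, using monotone convergence for $|\ell-a|_R^2$ and $\E\sup_{t\le T}|Y_t|^2<\infty$ for the other terms. The right side is then bounded in $T$. Now divide by $T$ and let $T\to\infty$. Since $|\ell-a|_R^2$ is continuous and nonnegative, weak convergence and \eqref{en2} yield
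\[
\tfrac12\int|\ell-a|_R^2\,d\gamma\le\int\big(\tfrac12|\ell|_R^2+f\big)\,d\gamma-\lambda\le0 .
\]
The density of $\gamma$ is positive, so $a=\ell$ on $\R^d$.

\step5 We now know that $G^TD^2v=RK$. Since $\sigma=G\varsigma$ for some matrix $\varsigma$, the function $\tr(\nu D^2v)=\frac12\tr(G\varsigma\varsigma^TRK)$ is constant. By \eqref{sq}, $\pi(x):=M(x-\mu)\cdot\nabla v(x)$ is then a polynomial of degree at most two, and $\pi(\mu)=0$. Integration along the stable flow gives
\[
v(x)=v(\mu)-\int_0^\infty\pi\big(\mu+e^{tM}(x-\mu)\big)\,dt ,
\]
which is a polynomial of degree at most two. Moreover $M=A-GK=A-SD^2v$ and $A\mu=G\ell(\mu)=S\nabla v(\mu)$.

Finally, let $\chi(\zeta):=\int e^{\ii\zeta\cdot(x-\mu)}dm$. Testing with $e^{\ii\zeta\cdot(x-\mu)}$ gives $M^T\zeta\cdot\nabla\chi=|\zeta|_\nu^2\,\chi$. By \eqref{lya}, $\chi(\zeta)e^{\zeta^TV\zeta/2}$ is constant along the curves $e^{tM^T}\zeta$. These curves tend to $0$, so that function is identically $1$, and $m=\gamma$.\fine

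\noindent{\it Proof of Theorem~\ref{thm1}.} If the measures $m^j$ have means $\mu^j$, then
\begin{equation}\label{g}
f^i(x)=x^TQ^i_{ii}x+2x\cdot g^i(\mu)+\text{const},\qquad g^i(\mu):=\sum_{j\ne i}Q^i_{ij}\mu^j-q^i .
\end{equation}
So Proposition~\ref{liou} applies to each player in any solution of \eqref{sys}. Omitting the index, we have $\nabla v=\Lambda x+\rho$ with $\Lambda$ symmetric and $M=A-S\Lambda$ stable. Also $m=\mathcal N(\mu,V)$ and $A\mu=Sp$, where $p:=\Lambda\mu+\rho$.

The terms of degree two in the HJB equation give \eqref{ric}. Hence (E$_1$) holds, and $\Lambda=\Lambda^i$, $V=V^i$. The terms of degree one give $M^T\rho+2g=0$. By \eqref{chg} and $A\mu=Sp$, this is equivalent to $A^Tp+2Q\mu+2g=0$. The last two equations, written for all players, say that $\xi\in\Xi$. At $x=\mu$ the HJB equation reads $\lambda=\tr(\nu\Lambda)+\frac12|p|_S^2+f(\mu)$, which is \eqref{lam}.

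Conversely, assume (E$_1$) and take $\xi\in\Xi$. The same identities show that \eqref{sol} satisfies the HJB equations. The drift of player $i$ is $M^i(x-\mu^i)$, so $\mathcal N(\mu^i,V^i)$ is invariant and solves the KFP equation. Distinct $\xi$ give distinct solutions, because $\mu^i$ is the mean of $m^i$ and $p^i=\nabla v^i(\mu^i)$.\fine

\begin{rem}\label{freq}\rm
Let $G^i=I_d$. Eliminating $p$, we see that $\ii\omega\in\ii\R$ is an eigenvalue of $\cH$ if and only if
\[
\mathcal B(\omega):=\mathcal Q+\tfrac12(\mathcal A-\ii\omega I)^*\mathcal R(\mathcal A-\ii\omega I)
\]
is singular. Likewise (E$_2$) says that $\mathcal B(0)\mu=q$ is solvable. Thus (E$_2$) and (U) are the rank condition and the uniqueness condition of \cite{BP}. The diagonal blocks of $\mathcal B(\omega)$ are Hermitian and are positive for large $|\omega|$. So (E$_1$) says that they are positive definite for all real $\omega$, which is the strict frequency condition of control theory \cite{W}.
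\end{rem}

We can now identify the additional condition of \cite{BP}. It requires, for each player, that the positive definite solution $Y$ of the first equation below also solves the second:
\begin{equation}\label{syl}
Y\nu R\nu Y=A^TRA+2Q,\qquad Y\nu R-R\nu Y=RA-A^TR .
\end{equation}

\begin{prop}\label{rev}
Assume {\rm(H$_0$)}. Then {\rm(E$_1$)} holds, and condition \eqref{syl} is equivalent to $M\nu=\nu M^T$. If $d\ge2$, the data satisfying \eqref{syl} form a Lebesgue null set. The data for which \eqref{sys} has exactly one solution form an open set of full measure.
\end{prop}

\pf Condition (E$_1$) follows from Proposition~\ref{are}. For $G=I_d$, equation \eqref{ric} can be written $M^TRM=A^TRA+2Q$, with $\Lambda=R(A-M)$.

If \eqref{syl} holds, then $R(A+\nu Y)$ is symmetric, solves \eqref{ric}, and has the stable closed-loop matrix $-\nu Y$. So $M=-\nu Y$ and $M\nu$ is symmetric. Conversely, if $M\nu=\nu M^T$, then $-M^{-1}\nu$ solves \eqref{lya}. Hence $M=-\nu Y$ with $Y=V^{-1}>0$. The two equations in \eqref{syl} then express \eqref{ric} and the symmetry of $\Lambda$.

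The matrix $M$ does not depend on $\nu$. The linear equation $M\nu=\nu M^T$ holds for all symmetric $\nu$ only if $M$ is a multiple of $I_d$. In that case $A^TRA+2Q$ is a multiple of $R$, which for $d\ge2$ confines $Q$ to a null set. Fubini's theorem gives the assertion on \eqref{syl}. Finally, by Theorem~\ref{thm1} there is exactly one solution if and only if $\det\mathcal B(0)\neq0$, and this determinant is a nonzero polynomial in the data.\fine

The identity $M\nu=\nu M^T$ is the usual criterion for the reversibility of an Ornstein--Uhlenbeck process. It enters \cite{BP} in Step~1 of the proof of Theorem~1, where a matrix is set equal to zero because its quadratic form vanishes. Only its symmetric part has to vanish.

\section{The set of Nash equilibria}\label{s4}

Let $\mathcal C^i$ be the symmetric matrix of the quadratic part of \eqref{lam}, so that $\xi^T\mathcal C^i\xi=\mu^TQ^i\mu+\frac12|p^i|_{S^i}^2$. Consider the cone of real matrices
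\[
\mathcal K:=\{\Gamma=\Gamma^T\ge0:\ \cH\Gamma+\Gamma\cH^T=0\}.
\]

\begin{lem}\label{cone}
Every nonzero $\Gamma\in\mathcal K$ can be written $\Gamma=UU^T$, where $U$ is injective and $\cH U=U\Omega$ with $\Omega$ skew-symmetric. The cone $\mathcal K$ consists of the finite, possibly empty, sums of matrices $\mathrm{Re}(zz^*)$, where $z$ is an eigenvector of $\cH$ with eigenvalue in $\ii\R$.
\end{lem}

\pf Write $\Gamma=UU^T$ with $U$ injective. Multiplying $\cH UU^T=-UU^T\cH^T$ on the right by $U(U^TU)^{-1}$ gives $\cH U=U\Omega$ for some $\Omega$. Then $U(\Omega+\Omega^T)U^T=0$, so $\Omega$ is skew-symmetric. If $(w_j)$ is an orthonormal basis of complex eigenvectors of $\Omega$, then $\Gamma=\sum_j\mathrm{Re}(z_jz_j^*)$ with $z_j=Uw_j$. Conversely, $\cH z=\ii\omega z$ implies $\cH zz^*+zz^*\cH^T=0$.\fine

\begin{thm}\label{thm2}
Assume {\rm(H)}, and understand Nash equilibria as in Definition~\ref{nash}.
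\begin{description}
\item{(i)} A Nash equilibrium exists if and only if {\rm(E$_1$)} and {\rm(E$_2$)} hold. Each solution \eqref{sol} then gives an equilibrium $\alpha^i_t=(R^i)^{-1}(G^i)^T\nabla v^i(X^i_t)$ with costs $\lambda^i$.
\item{(ii)} Under {\rm(E$_1$)} and {\rm(E$_2$)}, the set of cost vectors of all Nash equilibria is
\[
\mathcal E=\Big\{\big(\lambda^i(\xi)+\tr(\mathcal C^i\Gamma)\big)_{i=1}^N:\ \xi\in\Xi,\ \Gamma\in\mathcal K\Big\}.
\]
Each of these vectors is attained by ergodic strategies.
\item{(iii)} Under {\rm(E$_1$)} and {\rm(E$_2$)}, all Nash equilibria are equivalent if and only if $\cH$ is hyperbolic. Otherwise there is a continuum of pairwise inequivalent ones.
\end{description}
\end{thm}

\pf Step~1 shows that (E$_1$) is necessary and Step~2 describes best replies. Step~3 shows that (E$_2$) is necessary and that equilibrium costs lie in $\mathcal E$. Step~4 constructs equilibria, and Step~5 proves (iii).

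\step1 Let $\alpha$ be an equilibrium and fix a player, omitting the index. Put $Y:=X-\E X$ and $u:=\alpha-\E\alpha$, so that $dY=(AY-Gu)dt+\sigma dW$. The states of the players are independent. Hence the expected running cost is the sum of
\[
h(t):=\E\big[\tfrac12|u_t|_R^2+Y_t^TQY_t\big]
\]
and of terms that depend on this player's strategy only through $\E\alpha$.

For $K$ such that $M_K:=A-GK$ is stable, let $V_K>0$ be the solution of \eqref{lya} and let $\Phi(K):=\tr\big((Q+\frac12K^TRK)V_K\big)$. Such $K$ exist by controllability. Let $dY^K=M_KY^Kdt+\sigma dW$ with $Y^K_0=0$. The deviation $\E\alpha+KY^K$ has state $\E X+Y^K$ and is admissible. Its only effect on the cost is to replace $h$ by a function tending to $\Phi(K)$. Since $\widetilde J_T(\alpha)$ converges, the Nash property gives
\begin{equation}\label{fl}
\limsup_{T\to\infty}\av h\le\Phi(K)\qquad\text{whenever $M_K$ is stable}.
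\end{equation}
In particular $\av{\E|u|^2}$ is bounded. Along some sequence $T\to\infty$ the averages $\av{\E YY^T}$, $\av{\E uY^T}$, $\av{\E uu^T}$ therefore converge, to the blocks $V$, $V_{21}$, $V_{22}$ of a positive semidefinite matrix. By the Schur complement criterion there is $K_0$ with $V_{21}=K_0V$ and $V_{22}\ge K_0VK_0^T$.

It\^o's formula for $YY^T$ and Lemma~\ref{avg}(i) give $M_{K_0}V+VM_{K_0}^T+2\nu=0$. By Lemma~\ref{lyap}, $M_{K_0}$ is stable and $V=V_{K_0}$. Since
$\Phi(K_0)\le\tr(QV)+\frac12\tr(RV_{22})\le\limsup\av h$,
inequality \eqref{fl} shows that $K_0$ minimizes $\Phi$.

For every symmetric $\Lambda$, equation \eqref{lya} implies
\begin{equation}\label{Phi}
\Phi(K)=\tr(\nu\Lambda)+\tfrac12\tr\Big(\big[M_K^T\Lambda+\Lambda M_K+K^TRK+2Q\big]V_K\Big).
\end{equation}
As $M_{K_0}$ is stable, we can choose $\Lambda$ so that the square bracket vanishes at $K_0$. Let $D:=RK_0-G^T\Lambda$. For $K=K_0-\ve R^{-1}D$ the bracket equals $(\ve^2-2\ve)D^TR^{-1}D$. For small $\ve>0$ the matrix $M_K$ is stable and $V_K>0$, so minimality forces $D=0$. Then $\Lambda$ is a stabilizing solution of \eqref{ric}, and (E$_1$) holds.

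\step2 Assume (E$_1$) from now on. Fix player $i$ and admissible strategies of the others. With $g^i$ as in \eqref{g}, set
\[
g_t:=g^i(\E X_t),\qquad\rho^i_t:=2\int_t^\infty e^{(s-t)(M^i)^T}g_s\,ds .
\]
Both functions are tempered, by Lemma~\ref{avg}(iii), and depend only on the other players. Omitting the index, $\dot\rho=-M^T\rho-2g$. For an admissible strategy $\beta$ with state $X$, put
\[
e:=\beta-R^{-1}G^T(\Lambda X+\rho).
\]
It\^o's formula and \eqref{ric} give
\begin{multline*}
\E\big[\tfrac12|\beta|_R^2+X^TQX+2g\cdot X\big]+\frac d{dt}\E\big[\tfrac12X^T\Lambda X+\rho\cdot X\big]\\
=\tfrac12\E|e|_R^2+\tr(\nu\Lambda)-\tfrac12|\rho|_S^2 .
\end{multline*}
By independence, the first term is the expected running cost, up to a function that does not depend on $\beta$. By Lemma~\ref{avg}(i),
\[
\widetilde J^i_T(\beta,\alpha^{-i})=\kappa_T+\tfrac12\av{\E|e|_R^2}+o(1),
\]
where $\kappa_T$ is bounded and independent of $\beta$. The feedback defined by $e=0$ is admissible, by the stability of $M$ and Lemma~\ref{avg}(iii). So the least cost of player $i$ is $\liminf\kappa_T$. If $\widetilde J^i_T(\alpha)$ has a finite limit, this limit equals $\liminf\kappa_T+\frac12\limsup\av{\E|e|_R^2}$.

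We conclude that \emph{an admissible profile whose costs have finite limits is a Nash equilibrium if and only if each of the processes $e^i$ is negligible.}

\step3 Let $\alpha$ be an equilibrium. Put $\mu^i_t:=\E X^i_t$, $p^i_t:=\Lambda^i\mu^i_t+\rho^i_t$ and $\xi_t:=(\mu_t,p_t)$. This function is tempered. By \eqref{chg}, each player satisfies
\[
\dot\mu=A\mu-Sp-G\,\E e,\qquad\dot p=-A^Tp-2Q\mu-2g-\Lambda G\,\E e .
\]
Hence
\begin{equation}\label{ode}
\dot\xi_t=\cH\xi_t+b+r_t\qquad\text{with $r$ negligible}.
\end{equation}
Let $dZ^i=M^iZ^idt+\sigma^idW^i$ with $Z^i_0=0$. The process $y=X^i-\mu^i-Z^i$ solves $\dot y=M^iy-G^i(e^i-\E e^i)$ with $y_0=0$. It is negligible by Lemma~\ref{avg}(iii). Thus, up to negligible processes,
\begin{equation}\label{nf}
X^i_t=\mu^i_t+Z^i_t,\qquad\alpha^i_t=(R^i)^{-1}(G^i)^T(p^i_t+\Lambda^iZ^i_t).
\end{equation}
The $Z^i$ are independent and centered, with covariances tending to $V^i$. Also $\Phi(R^{-1}G^T\Lambda)=\tr(\nu\Lambda)$ by \eqref{Phi} and \eqref{ric}. Inserting \eqref{nf} into the cost and using the Cauchy--Schwarz inequality for the negligible terms, we find
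\begin{equation}\label{Jav}
\widetilde J^i_T(\alpha)=\av{\lambda^i(\xi_t)}+o(1).
\end{equation}

Every sequence $T\to\infty$ has a subsequence along which
\begin{equation}\label{mom}
\av{\xi_t}\to\bar\xi,\qquad\av{(\xi_t-\bar\xi)(\xi_t-\bar\xi)^T}\to\Gamma\ge0 .
\end{equation}
Averaging \eqref{ode} with Lemma~\ref{avg}(i) gives $\bar\xi\in\Xi$, so (E$_2$) holds. Averaging the derivative of $(\xi_t-\bar\xi)(\xi_t-\bar\xi)^T$ then gives $\Gamma\in\mathcal K$. By \eqref{Jav}, $J^i(\alpha)=\lambda^i(\bar\xi)+\tr(\mathcal C^i\Gamma)$ for all $i$.

\step4 Conversely, let $\bar\xi\in\Xi$ and $\Gamma\in\mathcal K$. If $\Gamma=0$, put $\xi_t\equiv\bar\xi$. Otherwise take $U,\Omega$ from Lemma~\ref{cone} and put
\[
\xi_t=(\mu_t,p_t):=\bar\xi+Ue^{t\Omega}w_t,\qquad w_t:=\big(\sqrt2\cos(j\sqrt{1+t}\,)\big)_{j=1}^{\operatorname{rank}\Gamma}.
\]
This function is bounded and satisfies \eqref{ode} with $r_t=Ue^{t\Omega}\dot w_t\to0$.

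The entries of $e^{t\Omega}w_t$ and of $e^{t\Omega}(w_tw_t^T-I)e^{-t\Omega}$ are linear combinations of functions $\exp(\ii\omega t+\ii n\sqrt{1+t}\,)$, with $\omega$ real and $n$ a nonzero integer. The integral of such a function over $[0,T]$ is $O(\sqrt T)$. For $\omega\ne0$ this follows by an integration by parts, and for $\omega=0$ by the substitution $s=\sqrt{1+t}$. Hence \eqref{mom} holds as $T\to\infty$, and it also holds for ordinary time averages.

Let the players use the feedbacks
\[
\alpha^i_t:=(R^i)^{-1}(G^i)^T\big(\Lambda^i(X^i_t-\mu^i_t)+p^i_t\big).
\]
Then $y=X^i-\mu^i-Z^i$ is deterministic and solves $\dot y=M^iy+o(1)$, so it tends to zero. Therefore the strategies are ergodic, and \eqref{nf} and \eqref{Jav} hold. The costs converge to $\lambda^i(\bar\xi)+\tr(\mathcal C^i\Gamma)$.

Let $\rho^i$ be as in Step~2 and $\delta:=p^i-\Lambda^i\mu^i-\rho^i$. By \eqref{chg}, \eqref{ode} and $\E X_t-\mu_t\to0$, the bounded function $\delta$ solves $\dot\delta=-(M^i)^T\delta+\tilde r$ with $\tilde r_t\to0$. Hence
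\[
\delta_t=-\int_t^\infty e^{(s-t)(M^i)^T}\tilde r_s\,ds\to0 .
\]
So $e^i=(R^i)^{-1}(G^i)^T\delta$ is negligible, and $\alpha$ is a Nash equilibrium by Step~2. For $\Gamma=0$ it is the feedback in (i). This proves (i) and (ii).

\step5 If $\cH$ is hyperbolic, then $\Xi$ is a single point $\bar\xi$ and $\mathcal K=\{0\}$. By Step~3, $\xi_t-\bar\xi$ is negligible for every equilibrium. Then \eqref{nf} shows that all equilibria are equivalent.

Otherwise let $\cH z=\ii\omega z$ with $\omega$ real and $z=(z',z'')\ne0$. If $z'=0$, then $\mathcal Sz''=0$ and $\mathcal A^Tz''=-\ii\omega z''$, which contradicts controllability. So $z'\ne0$. For the equilibrium of Step~4 with $\bar\xi=(\bar\mu,\bar p)$ and $\Gamma=s\,\mathrm{Re}(zz^*)$, $s\ge0$, we have
\[
\av{\E|X_t|^2}\to|\bar\mu|^2+\sum_i\tr V^i+s|z'|^2 .
\]
Equivalent profiles have the same limit, so these equilibria are pairwise inequivalent.\fine

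Under (H$_0$) the existence criterion does not depend on our requirement that costs converge.

\begin{prop}\label{literal}
Assume {\rm(H$_0$)}. There is a profile of ergodic strategies with finite costs $J^i$, none of which can be lowered by a unilateral ergodic deviation, if and only if $\mathcal B(0)\mu=q$ is solvable.
\end{prop}

\pf Sufficiency follows from Theorem~\ref{thm2}. Conversely, let $\alpha$ be such a profile and let $\bar\mu:=\lim\av{\E X}$. By Lemma~\ref{avg}(i), $\av{\E\alpha^i}\to A^i\bar\mu^i$. Given $h\in\R^d$, put $y_t:=\min\{t,1\}h$. The strategy $\alpha^i+A^iy-\dot y$ has state $X^i+y$ and is ergodic. It changes $\widetilde J^i_T$ by a quantity that converges to
\[
2h\cdot\big(\mathcal B(0)\bar\mu-q\big)^i+h^TQ^i_{ii}h+\tfrac12|A^ih|_{R^i}^2 .
\]
This must be nonnegative for all $h$, so its linear part vanishes.\fine

\section{The large population limit}\label{s5}

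We consider nearly identical players as in \cite[Sections~4--5]{BP}. They share $A,G,\sigma,R$, which satisfy (H) and do not depend on $N$. For distinct $i,j,l$,
\[
Q^i_{ii}=Q^N,\quad Q^i_{ij}=\tfrac12B^N,\quad Q^i_{jj}=C^N_i,\quad Q^i_{jl}=D^N_i,\quad\overline X_i^i=H,\quad\overline X_i^j=\Delta ,
\]
where all the matrices are symmetric and $H,\Delta\in\R^d$ are fixed. We assume that
\begin{multline*}
\ve_N:=\|Q^N-\hat Q\|+\|(N-1)B^N-\hat B\|\\
+\max_i\big(\|(N-1)C^N_i-\hat C\|+\|(N-1)^2D^N_i-\hat D\|\big)\to0 .
\end{multline*}
The mean field system consists of one pair of equations \eqref{sys}, with the same notion of solution and with right-hand side
\begin{multline*}
\hat V[m](x):=(x-H)^T\hat Q(x-H)+(x-H)^T\hat B(\mu-\Delta)\\
+\int(y-\Delta)^T\hat C(y-\Delta)\,dm(y)+(\mu-\Delta)^T\hat D(\mu-\Delta),
\end{multline*}
where $\mu$ is the mean of $m$.

\begin{thm}\label{thm3}
Under these assumptions the following statements hold.
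\begin{description}
\item{(i)} Every solution of the mean field system is quadratic-Gaussian. There is exactly one solution if and only if $\sH[\hat Q]$ is hyperbolic and $\sH[\hat Q+\hat B/2]$ is invertible.
\item{(ii)} In that case, for large $N$ system \eqref{sys} has exactly one solution, and $v^i,m^i$ do not depend on $i$. Its coefficients in \eqref{sol} converge to those of the mean field solution, with
\begin{gather*}
\|\Lambda_N-\Lambda\|+\|V_N-V\|+|\mu_N-\mu|+|p_N-p|\le C\ve_N,\\
\max_i|\lambda^i_N-\lambda|\le C(\ve_N+1/N).
\end{gather*}
\item{(iii)} If $\sH[\hat Q]$ and $\sH[\hat Q+\hat B/2]$ are both hyperbolic, then for large $N$ all Nash equilibria are equivalent and have costs $\lambda^i_N$.
\end{description}
\end{thm}

\pf (i) Since $\hat V[m]$ is a polynomial of degree at most two, Proposition~\ref{liou} applies. We compare coefficients as in Theorem~\ref{thm1}, now with $g=-\hat QH+\frac12\hat B(\mu-\Delta)$. Solutions correspond to a stabilizing solution of \eqref{ric} with $Q=\hat Q$, together with a solution of
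\begin{equation}\label{mf}
\sH[\hat Q+\hat B/2]\begin{pmatrix}\mu\\p\end{pmatrix}+\begin{pmatrix}0\\2\hat QH+\hat B\Delta\end{pmatrix}=0 .
\end{equation}
The value is $\lambda=\tr(\nu\Lambda)+\frac12|p|_S^2+\hat V[m](\mu)$.

(ii) For large $N$ the matrix $\sH[Q^N]$ is hyperbolic, so (E$_1$) holds. Split $\R^{2Nd}$ into the vectors whose $N$ components $(\mu^i,p^i)$ are equal and those whose components sum to zero. This shows that $\cH$ is similar to the direct sum of $\sH[Q^N+(N-1)B^N/2]$ and of $N-1$ copies of $\sH[Q^N-B^N/2]$. These matrices converge to $\sH[\hat Q+\hat B/2]$ and $\sH[\hat Q]$. Hence $\cH$ is invertible for large $N$.

The unique element of $\Xi$ then has equal components $(\mu_N,p_N)$, obtained from \eqref{mf} with $Q^N,(N-1)B^N$ in place of $\hat Q,\hat B$. This gives the estimate for $\mu_N$ and $p_N$. The derivative of \eqref{ric} with respect to $\Lambda$ is $Z\mapsto M^TZ+ZM$, which is invertible because $M$ is stable. By the implicit function theorem the stabilizing solution depends smoothly on $Q$ near $\hat Q$, and so does the solution of \eqref{lya}. This gives the estimate for $\Lambda_N$ and $V_N$.

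Finally, \eqref{lam} reads
\begin{align*}
\lambda^i_N={}&\tr(\nu\Lambda_N)+\tfrac12|p_N|_S^2+(N-1)\tr(C^N_iV_N)\\
&+(\mu_N-H)^TQ^N(\mu_N-H)+(N-1)(\mu_N-H)^TB^N(\mu_N-\Delta)\\
&+(N-1)(\mu_N-\Delta)^T\big(C^N_i+(N-2)D^N_i\big)(\mu_N-\Delta).
\end{align*}
A term by term comparison with $\lambda$ gives the last estimate.

(iii) By the decomposition above, $\cH$ is hyperbolic for large $N$, and Theorem~\ref{thm2} applies.\fine

\begin{rem}\rm
Uniqueness among general solutions of the mean field system is proved in \cite[Theorem~4]{BP} for $\hat B\ge0$ and $|\nabla v|\le C(1+|x|)$. Part (i) removes the growth condition and replaces the sign condition by a necessary and sufficient one.
\end{rem}

\section{Examples}\label{s6}

\subsection{A rotating drift}\label{ex1}

Let $d=2$ and, for all $i$,
\[
A^i=A=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad G^i=R^i=\nu^i=I_2,\qquad Q^i_{ii}=\tfrac12I_2,\qquad\overline X_i=0 .
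\]
Since $x\cdot Ax=0$ and $\tr A=0$, direct substitution shows that
\[
v^i=\tfrac12|x|^2,\qquad m^i=\mathcal N(0,I_2),\qquad\lambda^i=2+\sum_{j\ne i}\tr Q^i_{jj}
\]
solve \eqref{sys}. Assumption (H$_0$) holds, but the Sylvester equation in \eqref{syl} reads $0=2A$ and has no solution. This contradicts the necessity statement in \cite[Theorem~1]{BP}.

\subsection{Control of the acceleration}

Let the state of each player consist of a position and a velocity, with
\[
A^i=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad G^i=\begin{pmatrix}0\\1\end{pmatrix},\quad
\sigma^i=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad R^i=1,\quad Q^i_{ii}=\begin{pmatrix}c_1&0\\0&c_2\end{pmatrix}.
\]
Then (H) holds, although the equations are degenerate and the Hamiltonian is not coercive. The characteristic polynomial of $\sH[Q^i_{ii}]$ is $s^4-2c_2s^2+2c_1$. So (E$_1$) holds if and only if $c_1>0$ and $c_2>-\sqrt{2c_1}$. Outside this range system \eqref{sys} has no solution and the game has no Nash equilibrium, whatever the coupling.

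\subsection{Oscillating equilibria}

Let $N=2$, $d=1$, $A^i=0$, $G^i=R^i=\sigma^i=1$, and $F^i=(X^i-2X^j)^2$, where $j\ne i$. All the conditions of \cite[Theorem~1]{BP} hold. System \eqref{sys} has exactly one solution, with $\Lambda^i=\sqrt2$, $V^i=1/(2\sqrt2)$, $\xi=0$ and $\lambda^i=3/\sqrt2$.

However, the eigenvalues of $\cH$ are $\pm\sqrt6$ and $\pm\ii\sqrt2$. The eigenvector $z=(1,1,-\ii\sqrt2,-\ii\sqrt2)$ for $\ii\sqrt2$ satisfies $z^*\mathcal C^iz=2$. By Theorem~\ref{thm2},
\[
\mathcal E=\{(s,s):s\ge3/\sqrt2\}.
\]
In the additional equilibria the two means oscillate in phase. If the term $4(X^j)^2$ is deleted from $F^i$, then $\cH$ is unchanged, $z^*\mathcal C^iz=-2$, and $\mathcal E=\{(s,s):s\le1/\sqrt2\}$. The equilibrium given by the PDE system is then the worst one for both players.

\end{document}
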